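# Keeping Covered Literals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covered clause elimination (CCE) extends a single clause by covered literals, tests whether it has become blocked, and discards the extension. We ask what happens if the literals are kept, so that extended clauses can help to extend each other. If literals are only ever added, deciding whether a clause can become blocked is NP-complete, already for 3-CNF. If added literals may be dropped again, it is PSPACE-complete, both without a bound on the number of simultaneously extended clauses and for every fixed bound $s\ge2$. The case $s=1$ is CCE. Nevertheless, for every fixed $s$ we give a confluent polynomial-time procedure that removes every clause that the PSPACE-hard one removes. Without a bound on $s$, no such procedure exists unless P = NP.

## 1 Introduction

Clause elimination procedures shrink formulas in conjunctive normal form (CNF) while preserving satisfiability. Heule, Järvisalo, and Biere [1] generalized blocked clause elimination (BCE) [2, 3] to covered clause elimination (CCE). Their starting point is that adding *covered literals* to a clause preserves satisfiability. This would justify leaving the literals in the formula, but CCE uses them only while it tests that one clause. A kept literal can enlarge the resolution intersections of other clauses and make their resolvents tautological. It can also harm them, by creating a new resolution candidate. In this paper we determine what is gained by keeping covered literals, and at what cost.

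We compare procedures as in [1].

**Definition 1.** *A clause elimination procedure maps each CNF formula to a satisfiability-equivalent subformula. It is* confluent *if its output is unique. A confluent procedure $E_1$ is* at least as effective as *a confluent procedure $E_2$ if $E_1(F)\subseteq E_2(F)$ for all $F$.*

Table 1 summarizes the results. Extending two clauses at a time, instead of one, takes CCE from polynomial time to PSPACE-completeness. Yet this hardness disappears if we allow *more* clauses to be removed.

| Clauses extended at a time | Literals may be dropped | Procedure | Testing a clause | At least as effective, in polynomial time |
|---|---|---|---|---|
| one | yes | CCE | in P | CCE |
| fixed $s\ge2$ | yes | $\mathrm{CCE}_s$ | PSPACE-complete | $\mathrm{SCCE}_s$ |
| any number | no | PCCE | NP-complete | none, unless P = NP |
| any number | yes | $\mathrm{CCE}_\infty$ | PSPACE-complete | none, unless P = NP |

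Table 1: The cost of keeping covered literals. The last three rows are proved here.

Solution reconstruction for CCE and its variants is treated in [4]. The closest complexity study is by Barnett, Cerna, and Biere [5], who give an explicit algorithm for identifying covered clauses and show that redundancy witnesses for them are hard to compute. In both works one clause is extended at a time. Kiesl and Suda [6] lift covered literal addition to first-order logic and examine confluence there, and Manthey and Philipp [7] use the inverse operation. Another intractable generalization of blocked clauses is given by set-blocked clauses [8], where the hardness comes from choosing a set of blocking literals. Here every step resolves on one literal and is checked in polynomial time.

### 1.1 Blocked and Covered Clauses

A formula is a finite set of non-tautological clauses. Literals range over the variables of the input formula, also after clauses have been removed. Two clauses *clash* on a variable if they contain it with opposite signs. A *MUS* of a formula is a minimally unsatisfiable subformula.

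For $l\in C$, the set $\mathrm{RC}(F,C,l)$ consists of the clauses of $F$ that contain $\bar l$ and have no other clash with $C$. If it is empty for some $l$, then $C$ is *blocked*. Let $\mathrm{RI}(F,C,l)=(\bigcap \mathrm{RC}(F,C,l))\setminus\{\bar l\}$. Adding such sets to $C$ until fixpoint gives $\mathrm{CLA}(F,C)$, and $C$ is *covered* if this clause is blocked. BCE and CCE remove blocked and covered clauses, respectively, until fixpoint. The asymmetric variant ACCE [1] may also add $\bar l$ to the clause under test when some other clause has all its literals except $l$ in that clause.

## 2 Procedures That Keep Covered Literals

An *extension* $\sigma$ of $F$ assigns a set of literals $\sigma(C)\supseteq C$ to each $C\in F$. The clause $C$ is *extended* if $\sigma(C)\ne C$, and $\sigma$ is *trivial* if no clause is extended. We write $\sigma+_Cm$ for the result of adding the literal $m$ to $\sigma(C)$, and $\sigma(G)$ for $\{\sigma(C)\mid C\in G\}$.

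Let $l\in\sigma(C)$. A clause $D\ne C$ is a *candidate* for $C$ and $l$ if $\sigma(D)$ contains $\bar l$ but not the complement of any other literal of $\sigma(C)$. The literal $l$ *blocks* $C$ in $\sigma$ if there is no candidate. It *covers* a literal $m\neq\bar l$ for $C$ if $m\in\sigma(D)$ for every candidate $D$.

A *run* starts from the trivial extension and consists of moves of two kinds:

* **add** to some $\sigma(C)$ a new literal that is covered for $C$ in the current extension;
* **drop** from some $\sigma(C)$ a literal that is not in $C$.

The *load* of a run is the largest number of clauses that are extended at the same time.

**Definition 2.** *For $s\in\{1,2,\dots,\infty\}$, a clause $C\in F$ is* $s$-covered *if some run of load at most $s$ ends in an extension in which $C$ is blocked and fewer than $s$ other clauses are extended. It is* persistently covered *if some run without drops ends in an extension in which $C$ is blocked.*

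The procedures $\mathrm{CCE}_s$ and PCCE remove $s$-covered and persistently covered clauses, respectively, until fixpoint. Each test starts from the trivial extension of the remaining formula.

**Lemma 1.** *Suppose that $l$ blocks $C$ in $\sigma$, or covers for $C$ a literal $m$ that is true under the assignment $\alpha$. If $\alpha$ falsifies $\sigma(C)$, then making $l$ true falsifies no $\sigma(D)$ that $\alpha$ satisfies.*

*Proof.* Only a set $\sigma(D)$ containing $\bar l$ is at risk. It also contains $m$ or the complement of another literal of $\sigma(C)$. That literal is true under $\alpha$ and differs from $\bar l$, so it stays true. □

Call $\sigma$ *safe* if, for every $G\subseteq F$, satisfiability of $\sigma(G)$ implies satisfiability of $G$.

**Lemma 2.** *Both moves preserve safety. A clause that is blocked in a safe extension of $F$ belongs to no MUS of $F$.*

*Proof.* Drops only strengthen clauses, and additions preserve safety by Lemma 1. Suppose $C$ is blocked in a safe $\sigma$ and lies in a MUS $G$. Lemma 1 turns a model of $G\setminus\{C\}$ into a model of $\sigma(G)$, contradicting safety. □

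Call a property of clauses *monotone* if it passes from $F$ to every subformula containing the clause. Monotonicity underlies the confluence proof in [1], and its connection with MUSes is studied in [9].

**Theorem 1.** *$\mathrm{CCE}_s$ and PCCE preserve all MUSes and are confluent. Moreover, $\mathrm{CCE}_1=\mathrm{CCE}$.*

*Proof.* MUSes are preserved by Lemma 2. A run restricts to a run of any subformula, since candidates can only disappear. Hence the properties in Definition 2 are monotone. Eliminating the clauses with a monotone property never removes a clause of a subformula in which no clause has the property. Every output is such a subformula, so it is the unique largest one.

A covered clause is 1-covered: add its covered literals one by one. Conversely, in a run showing that $C$ is 1-covered, only $C$ changes after the last trivial extension. Suppose $C'=\mathrm{CLA}(F,C)$ is not blocked. While $\sigma(C)\subseteq C'$, the candidates for any $l\in\sigma(C)$ include the non-empty set $\mathrm{RC}(F,C',l)$. So $l$ does not block, and it covers only literals of $\mathrm{RI}(F,C',l)\subseteq C'$. By induction $C$ never becomes blocked, a contradiction. □

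To see what a second extended clause can do, consider

$$F_0=(a\vee b)\wedge(\bar a\vee c\vee d)\wedge(\bar a\vee\bar c\vee e)\wedge(\bar d\vee e)\wedge(\bar b\vee\bar e)\wedge(a\vee\bar b)\wedge\bigwedge_{k\in\{x,\bar x\},\,k'\in\{y,\bar y\}}(b\vee k\vee k').$$

The literal $d$ covers $e$ for the second clause. Once $e$ is kept there, $a$ covers $e$ for $(a\vee b)$, and then $e$ blocks it. So $(a\vee b)$ is 2-covered. On its own, however, this clause is not blocked and admits neither a covered nor an asymmetric literal addition. The other nine clauses form a MUS, which by Lemma 2 is the only one, so none of them can be removed. Hence $\mathrm{CCE}_2$ simplifies $F_0$, while ACCE does not.

### 2.1 Persistent Covered Clause Elimination

Well-chosen additions, followed by plain BCE, are enough to solve SAT.

**Theorem 2.** *A CNF formula $\varphi$ can be transformed in polynomial time into a 3-CNF formula $F$ such that*

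1. *if $\varphi$ is satisfiable, then after some run without drops, BCE removes all clauses of the extended formula;*
2. *if $\varphi$ is unsatisfiable, then $F$ is minimally unsatisfiable.*

*Proof.* We first apply the reduction of Papadimitriou and Wolfe [10]. For $\varphi=\{C_1,\dots,C_n\}$, take new variables $y_i$ and put $Y_i=\bigvee_{j\ne i}y_j$. Let $\psi$ consist of the clauses $C_i\vee Y_i$, the clauses $\bar k\vee\bar y_i\vee Y_i$ for $k\in C_i$, and the clauses $\bar y_i\vee\bar y_j$ for $i\ne j$. Every model of $\psi$ makes all $y_i$ false, so $\psi$ is satisfiability-equivalent to $\varphi$. Deleting any one clause leaves a formula that can be satisfied with exactly $y_i$ true (first two kinds) or exactly $y_i,y_j$ true (third kind).

Take a new variable $z$, and a new variable $p_k$ for each literal $k$ over the variables of $\psi$. Let $F$ consist of

$$Z=z\vee\bigvee_k p_k,\qquad Z_k=z\vee\bar p_k,\qquad G_C=\bar z\vee\bigvee_{k\in C}p_k,\qquad N_x=\bar p_x\vee\bar p_{\bar x}$$

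for all literals $k$, clauses $C$, and variables $x$ of $\psi$. We reduce the clause length at the end.

(1) Fix a model of $\psi$. For each $C\in\psi$, choose a true literal $k\in C$ and add $\bar p_{\bar k}$ to $G_C$. This literal is covered by $p_k$. Indeed, $\bar p_k$ is never added, so it occurs only in $Z_k$, which clashes with $G_C$ on $z$, and in $\bar p_k\vee\bar p_{\bar k}$. After these additions $z$ blocks $Z$. Once $Z$ is removed, $\bar p_k$ blocks $Z_k$. The clauses $G_C$ and then the clauses $N_x$ are removed because they contain pure literals.

(2) The clauses $Z$ and $Z_k$ together imply $z$. Hence a model of $F$ would give a model of $\psi$, and $F$ is unsatisfiable. The all-false assignment satisfies $F\setminus\{Z\}$, and making only $p_k$ true satisfies $F\setminus\{Z_k\}$. To satisfy $F\setminus\{G_C\}$, make $z$ true and give each $p_k$ the value of $k$ in a model of $\psi\setminus\{C\}$. To satisfy $F\setminus\{N_x\}$, do the same for a clause $C$ in which $x$ occurs, and then make both $p_x$ and $p_{\bar x}$ true.

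Finally, repeatedly replace a clause $A\vee B$ of length at least four, where $|A|=2$, by $A\vee u$ and $\bar u\vee B$ for a new variable $u$. This preserves minimal unsatisfiability. It also preserves (1). The literal $u$ covers all of $B$ for the first half, and $\bar u$ covers all of $A$ for the second. After these additions, every addition or removal made on $A\vee B$ can be made on the two halves in turn. They are not candidates for each other, as they clash on $u$. For any other clause they are candidates exactly when the unsplit clause was. □

**Corollary 1.** *Deciding whether a clause is persistently covered is NP-complete, already for 3-CNF. Unless P = NP, no polynomial-time clause elimination procedure removes even one clause from every non-empty 3-CNF formula that PCCE empties. In particular, none is at least as effective as PCCE or $\mathrm{CCE}_\infty$.*

*Proof.* Runs without drops have polynomial length, which gives membership in NP. In case (1), a fixed piece of $Z$ is persistently covered. Restricting the run to the clauses that remain at each step of BCE shows that PCCE and $\mathrm{CCE}_\infty$ both empty $F$. In case (2), no clause elimination procedure removes anything. □

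### 2.2 Covered Clause Elimination with Bounded Load

Both PSPACE-hardness proofs use a device that controls which clauses interact. A *network* consists of

* an undirected graph, with a non-tautological *base clause* $B_v$ at each node $v$;
* a set of *ports* $(v,l,M)$, at most one for each pair $(v,l)$, where $l\in B_v$ and $M$ is a set of positive literals whose variables do not occur in $B_v$;
* a *goal* $(v^*,g)$, where $g\notin B_{v^*}$ is a positive literal that is not the literal $l$ of any port.

Runs of a network, and their load, are defined on the base clauses as before, except for additions. A literal $m$ can be added to $v$ precisely when there is a port $(v,l,M)$ with $m\in M$ such that every *neighbor* of $v$ that is a candidate for $v$ and $l$ contains $m$. A node *holds* the literals currently added to it, and is *empty* if it holds none. The goal is reached when $v^*$ holds $g$.

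**Lemma 3.** *From a network one can compute in polynomial time a satisfiable formula $F$ and a clause $K\in F$ with the following property for every $s\le\infty$. If a run of the network of load at most $s$ reaches the goal, then $K$ is $s$-covered. Otherwise no clause of $F$ is $s$-covered.*

*Proof.* Start with a *node clause* $K_v=B_v$ for each node, two *filters* $\{\bar l\}\cup M$ for each port $(v,l,M)$, and two *stoppers* $\{k\}$ for each literal $k$ over the variables of the network. Add a private new variable to each of these clauses, so that they are distinct. To *separate* two clauses means to put a new variable positively into one and negatively into the other. Separate each $K_v$ from

* the node clauses of its non-neighbors,
* the filters belonging to other nodes, and
* the two stoppers $\{\bar l\}$, for each port $(v,l,M)$.

For every new variable $q$ so far, include the unit clauses $(q)$ and $(\bar q)$. Then take new variables $r_1,r_2,e$, put $r_1$ and $r_2$ into $K=K_{v^*}$, and include

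$$(\bar r_1\vee\bar g),\ (\bar r_1\vee e),\ (\bar r_2\vee\bar g),\ (\bar r_2\vee\bar e),\ (r_1),\ (r_2),\ (e),\ (\bar e).$$

Consider an extension in which only node clauses are extended, each by literals from the sets $M$ of its ports, and in which $K$ has not received $g$. We claim that no clause is blocked and that the possible additions are exactly those of the network. Take any clause and any literal $l$ in its extension.

* If $l$ is one of $q,\bar q,e,\bar e,\bar r_i$, then the unit clause $(\bar l)$ is a candidate. So $l$ does not block and covers nothing.
* If $l=r_i$, then both binary clauses containing $\bar r_i$ are candidates. They share only $\bar r_i$, so the same holds.
* Suppose $l$ is a network literal, and the clause is not a $K_v$ with a port $(v,l,M)$. Then both stoppers $\{\bar l\}$ are candidates. They share only $\bar l$, so the same holds.
* Suppose the clause is $K_v$ and $(v,l,M)$ is a port. Both filters of this port are candidates, and they share exactly $\{\bar l\}\cup M$. The other filters of $v$ do not contain $\bar l$, and $l\ne g$. By the separations, the remaining candidates are exactly the node clauses of those neighbors that are candidates in the network.

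This proves the claim. Hence runs of $F$ and of the network correspond move by move until the goal is reached, and no clause is blocked before then. Once $K$ has received $g$, the literal $r_1$ covers $e$ for $K$, and then $r_2$ blocks $K$. This does not increase the load.

To make the formula satisfiable, put a new variable $f_0$ into every clause, and then include the twelve clauses $\bar f_i\vee f_j$ with $i\ne j$ in $\{0,1,2,3\}$. Each occurrence of a literal over these variables has two candidates among the twelve that share only its complement. So the analysis is unaffected. □

We reduce from the following problem, ITERATION. The input consists of a finite set of atoms, a set $W_0$ of atoms, an atom $\mathit{acc}$, and rules $P\to p$, where $P$ is a non-empty set of atoms and $p$ is an atom. The rules include $\{\mathit{acc}\}\to\mathit{acc}$. Define

$$W_{t+1}=\{p\mid P\to p\text{ is a rule with }P\subseteq W_t\}.$$

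The question is whether $\mathit{acc}\in W_t$ for some $t$. This is PSPACE-hard by the usual encoding of a deterministic polynomial-space machine. An atom describes the content of one tape cell, including the state if the head is there. The rules compute the next content from the cell and its neighbors, and derive $\mathit{acc}$ from an accepting state.

**Theorem 3.** *For every fixed integer $s\ge2$, it is PSPACE-complete to decide whether a clause is $s$-covered, and also whether $\mathrm{CCE}_s(F)\ne F$.*

*Proof.* A run can be guessed move by move in polynomial space, so membership follows from Savitch's theorem. For hardness we build a network from an instance of ITERATION and apply Lemma 3. Each atom $p$ gives three variables $p^0,p^1,p^2$. Superscripts are taken modulo 3 and apply to sets elementwise.

A *local rule* $Q\Rightarrow M$ at a node $v$ consists of a new variable $r\in B_v$, the port $(v,r,M)$, and, for each $q\in Q$, a new neighbor without ports whose base clause is $\bar r\vee\bar q$. It lets $v$ acquire literals of $M$ exactly when $v$ holds all of $Q$.

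An *arc* from $u$ to $v$ carrying $M$ consists of a new variable $r\in B_v$, the port $(v,r,M)$, and $s-2$ new *helper* nodes, each with the local rule $\emptyset\Rightarrow M$. The node $u$ and the helpers become neighbors of $v$ and get $\bar r$ in their base clauses. No two nodes will be joined by more than one arc, so each of them clashes with $v$ only on $r$. Thus the arc lets $v$ acquire $m\in M$ exactly when $u$ and all its helpers hold $m$. We call this move a *transfer*.

There are five *main nodes*, joined by the arcs

$$u_0\to u_1\to v_0\to v_1\to v_2\to v_0 .$$

The first two arcs carry all variables $p^0$, and the arc leaving $v_i$ carries all variables $p^{i+1}$. The node $u_0$ has the local rule $\emptyset\Rightarrow W_0^0$. The node $v_i$ has the local rule $P^i\Rightarrow\{p^{i+1}\}$ for each rule $P\to p$. The goal is $(v_0,\mathit{acc}^0)$.

Suppose the instance is positive. Produce $W_0^0$ at $u_0$ and transfer it to $u_1$ and then to $v_0$. Continue around the cycle, applying the local rules at each $v_i$ and transferring the result. After using an arc, empty its tail and its helpers. This run has load $s$ and brings $W_t^0$ to $v_0$ for every multiple $t$ of 3. Since $\mathit{acc}$ persists, it reaches the goal.

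Conversely, take any run of load at most $s$. The nodes $u_0,u_1$ only ever hold subsets of $W_0^0$. Say that $v_i$ *has time* $t$ if it holds a subset of $W_t^i\cup W_{t+1}^{i+1}$. We show that each $v_i$ always has some time, so that the goal can be reached only in a positive instance. Drops and local rules preserve the time of a node.

Directly after a transfer, the two ends of the arc and its helpers are $s$ non-empty nodes. Hence all other main nodes are empty. Except for $u_0$, they stay empty until the next transfer, since the sets $P$ are non-empty.

Divide the sequence of transfers into maximal blocks that use the same arc, and consider a block along an arc $u\to v_i$. At its start the node $u\ne u_0$ is non-empty, so there is a preceding block, whose arc has $u$ as an end. As $u$ has only one outgoing arc, that arc enters $u$. It does not come from $v_i$, as there is no cycle of length two. Hence $v_i$ is empty at the start of the block. During the block $u$ receives no transfer. So $v_i$ has time $0$ if $u=u_1$, and time $t+1$ if $u=v_{i-1}$ has time $t$. □

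In this proof, time advances by at most one per block. Applying it to an $n$-bit counter therefore gives formulas of size polynomial in $n$ that have a 2-covered clause, although no run of load two blocks any clause in fewer than $2^n$ moves.

### 2.3 Covered Clause Elimination with Unbounded Load

Above, the bound on the load forced old configurations to be erased. Without a bound, we use the harm that a kept literal does to other clauses.

**Theorem 4.** *It is PSPACE-complete to decide whether a clause is $\infty$-covered, and also whether $\mathrm{CCE}_\infty(F)\ne F$.*

*Proof.* Membership is as before, and we again reduce from ITERATION through Lemma 3. Take three variables $a,b,c$, called *colors*. Each node $v$ has a color $\kappa(v)$, and all its ports have $M=\{\kappa(v)\}$. It is *marked* if it holds its color. For all atoms $p$ and rules $\rho$, the nodes are

* $x_p,\ z_\rho,\ a_1,\ a_2$, of color $a$;
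* $y_\rho,\ b_1,\dots,b_4$, of color $b$;
* $c_1,\dots,c_4$, of color $c$.

The goal is $(x_{\mathit{acc}},a)$.

A *link* $U\Rightarrow v$ puts a new variable $r$, with a port, into $B_v$. Each $u\in U$ becomes a neighbor of $v$ and gets $\bar r$ in its base clause. If $\kappa(u)\neq\kappa(v)$, we also put $\overline{\kappa(u)}$ into $B_v$. For each rule $\rho=(P\to p)$ we use the links

$$\{x_q\mid q\in P\}\cup\{a_2\}\Rightarrow y_\rho,\qquad \{y_\rho,b_4\}\Rightarrow z_\rho,\qquad \{z_\rho\}\Rightarrow x_p .$$

We also use $\{c_4\}\Rightarrow x_p$ for each $p\in W_0$, and

$$\{a_1\}\Rightarrow a_2,\quad \{b_1\}\Rightarrow b_2,\quad \{b_3\}\Rightarrow b_4,\quad \{c_1\}\Rightarrow c_2,\quad \{c_3\}\Rightarrow c_4 .$$

A *guard* $(v,d)$ puts $\bar d$, with a port, into $B_v$, and makes all nodes of color $d$ neighbors of $v$. We use the guards $(a_1,b)$, $(b_1,c)$, $(c_1,b)$, $(b_3,a)$, and $(c_3,a)$. Finally, we put $a$ into the base clauses of $b_2$ and $c_2$, and add the edges $b_2b_3$ and $c_2c_3$.

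*The possible moves.* Let $v$ be unmarked, and consider a link $U\Rightarrow v$. No two nodes are joined by two links. The only positive colors in base clauses are those in $b_2,c_2$, whose link partners $b_1,c_1$ do not contain $\bar a$. Hence an unmarked $u\in U$ is a candidate that lacks $\kappa(v)$. A marked $u\in U$ contains $\kappa(v)$ or clashes with $v$ on $\kappa(u)$. So the link can mark $v$ exactly when all of $U$ is marked.

For a guard $(v,d)$, the clause $B_v$ consists of $\bar d$ and one link literal, and the link partner of $v$ never contains $d$. So the candidates are all neighbors containing $d$. These are the marked nodes of color $d$, together with $b_2$ if $v=b_3$ and $c_2$ if $v=c_3$. Therefore:

* $a_1$ can be marked exactly when no node of color $b$ other than $b_2$ is marked;
* $b_1$ can be marked exactly when no node of color $c$ is marked;
* $c_1$ can be marked exactly when no node of color $b$ is marked;
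* $b_3$ (respectively $c_3$) can be marked exactly when $b_2$ (respectively $c_2$) is marked and no node of color $a$ is marked.

Any node can be unmarked at any time.

*Positive instances reach the goal.* Mark $c_1,\dots,c_4$ and all $x_p$ with $p\in W_0$, and unmark $c_1,\dots,c_4$. Now suppose that exactly the $x_p$ with $p\in W_t$ are marked. Mark $a_1,a_2$ and all possible $y_\rho$. Unmark all nodes of color $a$. Mark $b_1,\dots,b_4$, all possible $z_\rho$, and all $x_p$ with $p\in W_{t+1}$. Unmark everything except these $x_p$, and repeat.

*Only positive instances reach the goal.* First, the groups $\{b_1,\dots,b_4\}$ and $\{c_1,\dots,c_4\}$ never contain marks at the same time. Indeed, a group without marks can only receive one at $b_1$ or $c_1$, and then only if the other group has none.

Call the pairs $\Gamma_a=\{a_1,a_2\}$, $\Gamma_b=\{b_3,b_4\}$, and $\Gamma_c=\{c_3,c_4\}$ *open* when they contain a mark. A closed pair can only be opened by marking its first node. Along any run we maintain integers $i,j\ge 0$, initially zero, such that

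1. if $x_p$ or $z_{P\to p}$ is marked, then $p\in W_i$;
2. if $y_{P\to p}$ is marked, then $P\subseteq W_j$;
3. $j=i$ if $\Gamma_a$ is open, $i=j+1$ if $\Gamma_b$ is open, and $i=0$ if $\Gamma_c$ is open.

Three moves change the integers, and each preserves the conditions:

* On marking $a_1$, set $j:=i$. At that moment no $y_\rho$ is marked and $\Gamma_b$ is closed.
* On marking $b_3$, set $i:=j+1$. At that moment no node of color $a$ is marked and $\Gamma_c$ is closed.
* On marking $c_3$, set $i:=0$. At that moment no node of color $a$ is marked and $\Gamma_b$ is closed.

Marking $y_{P\to p}$ requires $\Gamma_a$ to be open, so $P\subseteq W_i=W_j$. Marking $z_{P\to p}$ requires $\Gamma_b$ to be open, so $p\in W_{j+1}=W_i$. Marking $x_p$ requires a marked $z_{P\to p}$, or else $p\in W_0$ with $\Gamma_c$ open. In both cases $p\in W_i$. The remaining moves cannot violate the conditions. By condition 1, the goal is reached only if $\mathit{acc}$ lies in some $W_i$. □

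### 2.4 Sampled Covered Clause Elimination

Theorem 3 shows that it is hard to tell which extensions are *reachable*. For soundness, however, an extension only needs to be *safe*, and safety can be checked with one literal per clause.

A *sample* is an extension that adds at most one literal to each clause. A sample $\pi$ is a *sample of* $\sigma$ if $\pi(D)\subseteq\sigma(D)$ for all $D$.

**Lemma 4.** *An extension is safe if and only if all its samples are safe.*

*Proof.* An assignment satisfies $\sigma(G)$ if and only if it satisfies $\pi(G)$ for some sample $\pi$ of $\sigma$. □

We therefore record samples instead of extensions. This resembles the $h^m$ relaxation in planning [11], which records small sets of facts instead of states. Here, by Lemma 4, the unreachable extensions that the relaxation lets in are still safe.

Fix an integer $s$. A *context* for $C$ is an extension $\tau$ with $\tau(C)=C$ that extends fewer than $s$ clauses, each by at most two literals. A set $S$ of samples *admits* $\tau$ if it contains all samples of $\tau$. In that case, let $\tau^S$ agree with $\tau$ on the clauses other than $C$, and put

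$$\tau^S(C)=C\cup\{k\mid \pi+_Ck\in S\text{ for every sample }\pi\text{ of }\tau\}.$$

All samples of $\tau^S$ lie in $S$. Let $S_s(F)$ be the least set $S$ that contains the trivial extension and is closed under the following rule.

> If $S$ admits a context $\tau$ for $C$, and $m$ is covered for $C$ in $\tau^S$, then insert $\pi+_Cm$ into $S$ for every sample $\pi$ of $\tau$.

This least set exists, since enlarging $S$ enlarges $\tau^S(C)$ and can only remove candidates.

**Definition 3.** *A clause $C\in F$ is* $s$-sample-covered *if $S=S_s(F)$ admits a context $\tau$ for $C$ such that $C$ is blocked in $\tau^S$. The procedure $\mathrm{SCCE}_s$ removes such clauses until fixpoint.*

**Theorem 5.** *For every integer $s\geq1$, the procedure $\mathrm{SCCE}_s$ preserves all MUSes, is confluent, and is at least as effective as $\mathrm{CCE}_s$. On a formula $F$ of size $N$ it runs in time $N^{O(s)}$. Within the same time, a model of $F$ can be computed from a model of $\mathrm{SCCE}_s(F)$.*

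*Proof. Preservation of MUSes.* If all members of $S$ are safe, then $\tau^S$ is safe by Lemma 4. Hence $\tau^S+_Cm$ is safe by Lemma 2, and so are the inserted samples. By induction all members of $S_s(F)$ are safe. An $s$-sample-covered clause is thus blocked in a safe extension, and Lemma 2 applies.

*Confluence.* Let $G\subseteq F$ and $S'=S_s(G)$. We show by induction that every sample inserted for $F$ restricts to a member of $S'$. Consider an application of the rule. If $C\notin G$, then $\pi+_Cm$ has the same restriction as $\pi\in S$. If $C\in G$, then $S'$ admits $\tau|_G$, and $(\tau|_G)^{S'}(C)\supseteq\tau^S(C)$. There are thus no new candidates, and the rule applies in $G$ as well. The same comparison applies to blocking. So the property in Definition 3 is monotone, and confluence follows as in Theorem 1.

*Effectiveness.* Let $S=S_s(F)$. We claim that $S$ contains all samples of all extensions on a run of load at most $s$. Drops create no new samples. Suppose the claim holds for $\sigma$, and the run adds to $\sigma(C)$ a literal $m$ covered by $l$. Then fewer than $s$ clauses other than $C$ are extended in $\sigma$. Each new sample has the form $\pi+_Cm$, where $\pi$ is a sample of $\sigma$ with $\pi(C)=C$.

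For each $D\ne C$ with $\bar l\in\sigma(D)$, choose a literal $w_D\in\sigma(D)$ that is either $m$ or the complement of a literal in $\sigma(C)\setminus\{l\}$. Obtain $\tau$ from $\pi$ by adding $w_D$ to each such $D$. Then $\tau$ is a context for $C$, and $\pi$ is one of its samples. Every sample of $\tau$ is a sample of $\sigma$, and it remains one if a literal of $\sigma(C)$ is added to $C$. Hence $S$ admits $\tau$, and $\tau^S(C)\supseteq\sigma(C)$.

Any candidate $D$ for $C$ and $l$ in $\tau^S$ has $\bar l\in\tau(D)\subseteq\sigma(D)$. So $\tau(D)$ contains $w_D$, which must be $m$ because $D$ is a candidate. The rule therefore inserts $\pi+_Cm$, proving the claim.

If $C$ is $s$-covered, apply the same construction to the last extension of its run, with $\pi$ trivial and $l$ the blocking literal. Now every $w_D$ can be chosen as the complement of a literal in $\sigma(C)\setminus\{l\}$, so $C$ is blocked in $\tau^S$. Thus $\mathrm{SCCE}_s(F)$ has no $s$-covered clause. By the proof of Theorem 1, it is contained in $\mathrm{CCE}_s(F)$.

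*Running time.* Each member of $S$ extends at most $s$ clauses, so $|S|\le N^{O(s)}$. There are $N^{O(s)}$ contexts, each with at most $3^{s-1}$ samples. Hence $S$ can be recomputed after each removal within the stated bound.

*Reconstruction.* When a sample is first inserted, store the extension $\tau^S$ and the addition that produced it. Suppose $C$ was removed from the current formula $F$ because it was blocked in $\sigma$. Lemma 1 turns a model of $F\setminus\{C\}$ into a model of $\sigma(F)$. Choose a sample $\pi$ of $\sigma$ such that this assignment satisfies $\pi(F)$. If $\pi$ is trivial, we are done. Otherwise $\pi$ is a sample of $\sigma'+_Dm$, for the stored extension $\sigma'$ and the stored addition of $m$ to $D$. By Lemma 1, at most one flip gives a model of $\sigma'(F)$. All samples of $\sigma'$ were inserted before $\pi$, so repeating this step yields a model of $F$ after at most $|S|$ rounds. □

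## 3 Discussion and Conclusions

Among the procedures $\mathrm{CCE}_s$, only CCE itself can be computed in polynomial time, unless P = PSPACE. The two kinds of hardness found here have different consequences. For fixed $s$, it is hard only to remove *exactly* the $s$-covered clauses. The procedure $\mathrm{SCCE}_s$ removes them all in polynomial time, and it reconstructs models efficiently even when the runs it replaces are exponentially long. Already $\mathrm{SCCE}_2$ simplifies $F_0$, on which ACCE does nothing. For unbounded load the hardness cannot be avoided in this way, since by Corollary 1 any procedure that keeps up would decide SAT.

We have not implemented $\mathrm{SCCE}_s$, and the polynomial in Theorem 5 is large. Since every intermediate set of samples is safe, the computation may be restricted to selected contexts or stopped early. Whether this pays off on application formulas remains to be measured. On the theoretical side, we leave open whether the exponent must grow with $s$, or whether some procedure at least as effective as $\mathrm{CCE}_s$ runs in time $f(s)\cdot N^{O(1)}$.
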